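# Time-Smoothness Alone Can Make Diffusion Models Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained minimizer of the denoising score matching loss reproduces the training set, so a diffusion model needs regularization to generalize. Existing minimax guarantees for empirical risk minimization restrict how the model depends on its noisy input. We show that no such restriction is needed. We minimize the loss exactly over all denoisers that are Hölder smooth in time and merely measurable in space. Suppose the data have a $\beta$-Hölder density on an unknown $k$-dimensional manifold in $\mathbb R^d$, and the noise variance $t$ receives weight $t^a$ in the loss. For $a\ge d/2$, the sampler attains the minimax Wasserstein rate $n^{-(\beta+1)/(2\beta+k)}$ up to logarithms, for every $\beta>0$. We also determine when time-smoothness helps at all: the rate $n^{-1/k}$ of memorization is improved polynomially if and only if $a>1+(d-k)/2$. The ELBO and variance weightings always lie below this threshold.

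## 1 Introduction

Diffusion models generate data by reversing a noising process with a learned score [1, 2]. The score that minimizes the training loss returns only training points, and overfitting has been found harmful in random feature and kernel models [3, 4, 5]. A theory of these models must therefore identify what prevents overfitting.

Farghly, Dupuis, Durmus and Şimşekli [3] propose a mechanism with no counterpart in regression. One network serves all noise levels, so the learned score varies smoothly with time. They show that making a *linear* score time-independent acts like a ridge penalty, and they observe a related effect in a U-Net. A linear score, however, is already severely constrained in space and generates only Gaussians. This leaves open whether time-smoothness can regularize a model of unlimited spatial capacity.

We answer this question for data on a manifold. Our only constraint on the denoiser $f(x,t)$ is that each curve $t\mapsto f(x,t)$ lies in a Hölder ball. Nothing ties $f(x,\cdot)$ to $f(x',\cdot)$, however close $x$ and $x'$ are. The class has infinite metric entropy, and in regression it would learn nothing. In score matching, the outcome depends on how the weighting $t^a\,\mathrm dt$ compares with the codimension of the data. Set
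$$a_\star:=1+\frac{d-k}{2},\qquad k_a:=k-\frac{\beta}{\beta+1}\min\{2(a-a_\star)_+,\,k-2\}.\tag{1}$$
The effective dimension $k_a$ equals $k$ for $a\le a_\star$. It then decreases linearly until $a=d/2$, where it reaches $(2\beta+k)/(\beta+1)$.

Our contributions are as follows, with all rates up to logarithms.

- In Section 3, we show that for $a\le a_\star$ the Wasserstein error is at least $n^{-1/k}$, however large $\beta$ is. Most training points are surrounded by traps as wide as the spacing of the data.
- In Section 4, we prove the main result. For $a>a_\star$ the error is at most $n^{-1/k_a}$, which is the minimax rate when $a\ge d/2$. The estimator uses neither the manifold, nor its dimension, nor a bandwidth.
- We deduce that above the threshold the samples are new, and that the guarantee survives in the limit of infinitely wide, fully trained models.

**Notations.** We write $\ell=\log n$, $\mathbb B(x,u)$ for a closed ball, and $\mathrm W_1$ for the Wasserstein distance. Constants may depend on $a,\beta,d$, the manifold, and the Hölder norm and lower bound of the density. We write $u\lesssim v$ for $u\le Cv$, and $u\preceq v$ for $u\le \ell^Cv$. Throughout, $n$ exceeds such a constant.

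## 2 Background

**Noising process.** Let $X_t=X_0+\mathrm B_t$, where $X_0\sim\nu$ and $\mathrm B$ is a Brownian motion, and let $p_t$ be the density of $X_t$. This is the case $\kappa=0$ of [3], with time rescaled so that $\sigma_t^2=t$. The dataset $S=\{Z_1,\dots,Z_n\}$ is drawn i.i.d. from $\nu$. Its empirical measure is $\nu_n$, and $\hat p_t$ is the density of $\nu_n*\mathrm N(0,t\mathrm I_d)$.

**Assumption 2.1.** $M\subset\mathbb B(0,1/2)$ is a compact $C^\infty$ submanifold of $\mathbb R^d$ without boundary, of dimension $3\le k<d$. The measure $\nu$ has a $\beta$-Hölder density with respect to the volume of $M$, with $\beta>0$, and this density is bounded away from zero.

This assumption is in force throughout.

**Score matching.** A denoiser $f$ defines the score $s_f(x,t)=(f(x,t)-x)/t$. The true score comes from $f^\star(x,t)=\mathbb E[X_0\mid X_t=x]$. Replacing $\nu$ by $\nu_n$ gives the memorizing denoiser $\bar f$. Under the weighting $t^a\,\mathrm dt$, with $a\ge0$, the empirical denoising score matching loss is
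$$\widehat{\mathscr L}_{\rm DSM}(f)=\frac1n\sum_{i=1}^n\int_0^T t^{a-2}\,\mathbb E\,|f(Z_i+\mathrm B_t,t)-Z_i|^2\,\mathrm dt.$$
The ELBO weighting is $a=0$ and the variance weighting is $a=1$. The population explicit score matching loss is
$$\mathscr L_{\rm ESM}(f,t)=t^{-2}\,\mathbb E\,|f(X_t,t)-f^\star(X_t,t)|^2.$$

**Time-smooth denoisers.** Let $\gamma=(\beta+1)/2$, $q=\lceil\gamma\rceil-1$ and $\gamma_1=\gamma\wedge1>1/2$. Let $\mathcal C_L$ be the set of $g\in C^q([0,T];\mathbb R^d)$ with
$$|g^{(j)}(t)|\le L\quad(1\le j\le q),\qquad |g^{(q)}(t)-g^{(q)}(t')|\le L|t-t'|^{\gamma-q}.$$
Such curves satisfy $|g(t)-g(t')|\le L|t-t'|^{\gamma_1}$. Our model class is
$$\mathcal F=\{f\text{ Borel}:\ f(x,\cdot)\in\mathcal C_L\text{ for every }x\in\mathbb R^d\}.$$
We take $T=n$ and $L=\ell^{2\beta+7}$, although any larger fixed power of $\ell$ also works. We denote by $\hat f$ the minimizer of $\widehat{\mathscr L}_{\rm DSM}$ over $\mathcal F$, which Lemma 3.1 constructs.

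**Sampling.** We index the reverse process by its noise level, which decreases from $T$. With $\mathrm B'$ a Brownian motion,
$$Y_t=Y_T+\int_t^T\frac{\hat f(Y_u,u)-Y_u}{u}\,\mathrm du+\mathrm B'_{T-t},\qquad Y_T\sim\mathrm N(0,T\mathrm I_d).\tag{2}$$
Since $\hat f$ is bounded, Girsanov's theorem gives a weak solution for $t>0$, unique in law. With $f^\star$ in place of $\hat f$ and $Y_T\sim p_T$, the solution has the law of $X$ [6].

Let $\hat\nu_\epsilon$ be the law, given $S$, of the projection of $Y_\epsilon$ onto the unit ball. We take $\epsilon\in[n^{-2},n^{-1}]$. This cutoff is too small to regularize: with $\bar f$, the output would be a training point perturbed by $O(n^{-1/2})$.

**Benchmarks.** The error $\mathrm W_1(\nu_n,\nu)$ of memorization has order $n^{-1/k}$. The minimax rate for $\beta$-smooth densities is $n^{-(\beta+1)/(2\beta+k)}$, even when the manifold is known [7, 8, 9].

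## 3 Limitations of time-smoothness

### 3.1 Warm-up: one projection problem for each input

Because $\mathcal F$ does not couple different inputs, training splits into separate curve-fitting problems. All proofs are in Appendix B.

**Lemma 3.1.** *For $x\notin S$, let $\omega_x(t)=(2\pi)^{d/2}t^{a-2}\hat p_t(x)$. The curve $\bar f(x,\cdot)$ has a unique projection $\hat f(x,\cdot)$ onto $\mathcal C_L$ in $L^2(\omega_x)$. Set $\hat f(Z_i,\cdot)=Z_i$. Then $|\hat f|\le1+LT$, and $\hat f$ is the unique minimizer of $\widehat{\mathscr L}_{\rm DSM}$ over $\mathcal F$, up to a null set of inputs. For $x\notin S$ and $g\in\mathcal C_L$,*
$$\|\hat f-g\|^2_{L^2(\omega_x)}+\|\hat f-\bar f\|^2_{L^2(\omega_x)}\le\|\bar f-g\|^2_{L^2(\omega_x)}.\tag{3}$$

The lemma suggests where the threshold comes from. For $x\in M$ and $n^{-2/k}\ll t\le1$, the weight $\omega_x(t)$ is of order $t^{a-a_\star-1}$. If $a>a_\star$, larger noise levels dominate. There $\bar f$ averages many samples, and smoothness transfers its accuracy to small $t$. If $a<a_\star$, the smallest levels dominate, and there $\bar f$ follows the nearest training points.

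### 3.2 A lower bound below the critical weighting

The training points attract the sampler at a scale set by $k_a$.

**Proposition 3.2 (Traps).** *Let $a<d/2$. There is a constant $P\ge2$ such that the following holds with $r_0=n^{-1/k_a}\ell^{-P}$. With probability $1-o(1)$, all but at most $n/\ell$ of the training points satisfy*
$$|\hat f(x,t)-Z_i|\le\frac{|x-Z_i|}{200}+Lt^{\gamma_1}\qquad\text{for all }x\in\mathbb B(Z_i,r_0),\ t\in[0,T].$$

These balls have total $\nu$-mass of order $nr_0^k$. Above the threshold, this is polynomially small. At or below it, the mass is only logarithmically small, which gives a lower bound.

**Theorem 3.3.** *Let $0\le a\le a_\star$. With probability $1-o(1)$,*
$$\mathrm W_1(\hat\nu_\epsilon,\nu)\ge n^{-1/k}\ell^{-C}$$
*for all $\epsilon\in[n^{-2},n^{-1}]$ outside a set $G$ with $\int_G\mathrm d\epsilon/\epsilon\le C$.*

The window of cutoffs has logarithmic length $\ell$, so $G$ is a vanishing fraction of it. Since $a_\star\ge3/2$, the theorem always covers the ELBO and variance weightings.

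## 4 Preventing overfitting through time-smoothness

Above the threshold, the same class generalizes.

**Theorem 4.1.** *Let $a>a_\star$. With probability at least $1-1/n$,*
$$\int_{n^{-2}}^Tt\,\mathscr L_{\rm ESM}(\hat f,t)\,\mathrm dt\le\ell^Cn^{-2/k_a},\qquad\sup_{\epsilon\in[n^{-2},n^{-1}]}\mathrm W_1(\hat\nu_\epsilon,\nu)\le\ell^Cn^{-1/k_a}.$$
*In particular, for every $a\ge d/2$ and every such $\epsilon$,*
$$\mathbb E\,\mathrm W_1(\hat\nu_\epsilon,\nu)\le(\log n)^C\,n^{-\frac{\beta+1}{2\beta+k}}.$$

By Theorems 3.3 and 4.1, the error is polynomially smaller than $n^{-1/k}$, uniformly in the cutoff, if and only if $a>a_\star$. The choice $a=d/2$ involves only the ambient dimension, so one estimator is rate-optimal for every $k$.

The proof rests on two facts. First, near $M$ the true denoiser is $\gamma$-Hölder in time, down to $t=0$. Second, the sampling fluctuation of $\bar f$ at level $t$ is about $n^{-1/2}t^{1/2-k/4}$. The class can reproduce this fluctuation when it is smaller than $t^\gamma$, that is, when $\sqrt t\ge n^{-1/(2\beta+k)}$. This is exactly the optimal bandwidth. We apply (3) to a curve that equals $f^\star$ at small times and $\bar f$ at large times. This comparison replaces the entropy bounds that are unavailable for $\mathcal F$.

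**Corollary 4.2.** *Let $a>a_\star$ and work on the event of Theorem 4.1.*

1. *A generated sample lies within $n^{-1/k}/\ell$ of the training set with probability $o(1)$.*
2. *Fix $n$ and $S$. Let $f_1,f_2,\ldots\in\mathcal F$ be uniformly bounded, with training losses tending to the minimum over $\mathcal F$. Then the two errors of Theorem 4.1, computed for $f_j$, converge to those of $\hat f$.*

For example, $\mathcal F$ contains every model $\sum_j w_j(x)g_j(t)$ with $g_j\in\mathcal C_L$ and softmax weights $w_j$ computed by an arbitrary network. In the experiments of [3], increasing the width of a fully trained network leads to memorization. Part 2 shows that, inside $\mathcal F$ and above the threshold, driving the training loss to its minimum does not.

## 5 Related works & Conclusion

**Overfitting and implicit regularization.** The proposal that time-smoothness regularizes is taken from [3], whose analysis is linear. Urfin et al. [4] and Latourelle-Vigeant et al. [5] describe overfitting for random features and kernels, where the features determine the spatial structure of the model.

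**Minimax rates.** Near-optimal rates are known for networks whose size is tuned to $n$ [10, 11, 12, 13]. Closest to our upper bound, Bonis, Pham Ngoc and Tran [14] obtain the minimax rate on manifolds by minimizing the empirical loss over Sobolev classes of scores. To our knowledge, Theorem 4.1 is the first such guarantee for a class with no spatial regularity. The dyadic argument that converts score error into Wasserstein error is from Oko, Akiyama and Suzuki [10]. The bias reduction behind our rate is related to extrapolation in the bandwidth of a kernel estimator [15].

**Time-independent models.** Sun et al. [16] and Kadkhodaie et al. [17] show that in high dimension the noise level can be inferred from the noisy input. That idea underlies the intuition for Theorem 3.3. Zhou, Zhang and Wright [18] argue that removing noise conditioning delays collapse onto the training set. For $a<1+d/2$ and $T=\infty$, the best time-independent denoiser is an inverse-distance interpolant [19] with kernel $|x|^{2a-2-d}$. Our threshold is the point at which this kernel becomes locally integrable on $M$. Singular kernels also give statistically optimal interpolation in regression [20].

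**Conclusion.** Smoothness in time can be the only regularizer of a minimax optimal diffusion model, and the codimension of the data determines which weightings make it effective. Under the usual weightings, this constraint does not by itself beat the rate of memorization. We have not shown that the exponent $1/k_a$ is sharp in $\mathrm W_1$ for $a_\star<a<d/2$. Our constants may also grow exponentially with $d$, or faster, whereas [12] obtains a much milder dependence for size-constrained networks.

## Appendix A. Additional Technical Background

### A.1 Geometry

Let $\rho=\rho(x)$ be the distance from $x$ to $M$, let $\Pi x$ be a nearest point of $M$, and set
$$R=1+|x|,\qquad\phi(z)=\tfrac12\big(|x-z|^2-\rho^2\big).$$
For $z\in M$ we have $0\le\phi(z)\le R|z-\Pi x|\le R$.

Fix $\rho_0\in(0,1/2)$ at most half the reach of $M$, and let $U=\{\rho\le\rho_0\}$. By [21, Theorem 4.8], $\Pi$ is $2$-Lipschitz on $U$, and $|\langle x-\Pi x,z-\Pi x\rangle|\le|z-\Pi x|^2/4$ for $x\in U$ and $z\in M$. Hence
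$$\tfrac14|z-\Pi x|^2\le\phi(z)\le|z-\Pi x|^2\qquad(x\in U,\ z\in M).\tag{4}$$
Moreover, $\nu(\mathbb B(x,u))\lesssim u^k$ for all $x$ and $u$. The reverse bound holds for $x\in M$ and $u\le1$.

### A.2 Relative deviations

Balls and their intersections with half-spaces form a class whose VC dimension depends only on $d$. By the relative deviation inequalities [22, Theorem 5.1], there is an event $\Omega$ of probability at least $1-1/n$ on which every such set $E$ satisfies
$$|\nu_n(E)-\nu(E)|\lesssim\sqrt{\nu(E)\ell/n}+\ell/n.\tag{5}$$

### A.3 Hölder curves

**(H1)** Suppose $g$ is smooth on $(0,T]$ and $|g^{(j)}(t)|\le K(t\wedge1)^{-(j-\gamma)_+}$ for $0\le j\le q+1$. Then $g$ extends to an element of $\mathcal C_{CK}$. To bound the increments of $g^{(q)}$, integrate $g^{(q+1)}$ when $|t-t'|\le1$, and use $|g^{(q)}|\le K$ otherwise.

**(H2)** If $g\in\mathcal C_{2L}$ and $4h\le T$, then
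$$\sup_{[0,4h]}|g|^2\lesssim L^2h^{2\gamma}+\int_{2h}^{4h}|g|^2\,\frac{\mathrm dt}t.$$
Indeed, on $[0,4h]$ the curve is within $CLh^\gamma$ of its Taylor polynomial of degree $q$. After rescaling to $h=1$, all norms on these polynomials are equivalent.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 3.1

Conditioning on the noisy input gives
$$\widehat{\mathscr L}_{\rm DSM}(f)=\widehat{\mathscr L}_{\rm DSM}(\bar f)+(2\pi)^{-d/2}\int\|f(x,\cdot)-\bar f(x,\cdot)\|^2_{L^2(\omega_x)}\,\mathrm dx.\tag{6}$$
The map sending $x$ to its nearest training point belongs to $\mathcal F$. It has finite loss, because its error probability is exponentially small in $1/t$. So the infimum over $\mathcal F$ is finite.

For $x\notin S$, the weight $\omega_x$ is positive and integrable. Adding the best constant to $g\in\mathcal C_L$ does not increase its distance to $\bar f$, and makes their $\omega_x$-means equal. The resulting curve lies in $\mathcal K=\{g\in\mathcal C_L:|g|\le1+LT\}$, which is compact in the uniform norm by Arzelà–Ascoli. So a projection exists, and it is unique by strict convexity.

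The objective is jointly continuous on $(\mathbb R^d\setminus S)\times\mathcal K$, so the projection is continuous in $x\notin S$. Thus $\hat f\in\mathcal F$, and (6) gives minimality and uniqueness. Inequality (3) holds for any projection onto a convex subset of a Hilbert space. ∎

### B.2 Estimates on the true and empirical denoisers

We now fix $x$ and usually omit it. Derivatives are taken in $t$ and have order $j\le q+1$. Define
$$A(t)=\int e^{-\phi/t}\,\mathrm d\nu,\qquad N(t)=\int(z-\Pi x)\,e^{-\phi/t}\,\mathrm d\nu,$$
and define $\hat A,\hat N$ in the same way from $\nu_n$. Then $f^\star=\Pi x+N/A$ and $\bar f=\Pi x+\hat N/\hat A$. Put $y=\bar f-f^\star$ and $b=a-a_\star$, so that
$$\omega(t)=t^{\,b-1-k/2}\,e^{-\rho^2/2t}\,\hat A(t).\tag{7}$$

The derivatives of either denoiser with respect to $1/t$ are, up to sign, joint cumulants of $z$ and $\phi$ under a tilted measure on $M$. Since $0\le\phi\le R$, for all $x$ and $t$ we have
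$$|\partial_t^jf^\star|+|\partial_t^j\bar f|\lesssim t^{-j}(1+R/t)^j.\tag{8}$$

There are also polynomials $Q_j$ such that
$$t^j\partial_t^je^{-\phi/t}=\int_0^\infty\mathbf 1\{\phi\le tu\}\,Q_j(u)e^{-u}\,\mathrm du.\tag{9}$$
With (4) and the volume bounds, this gives, for $x\in U$ and $t\le1$,
$$A\asymp t^{k/2},\qquad t^j|A^{(j)}|\lesssim t^{k/2},\qquad t^j|N^{(j)}|\lesssim t^{(k+1)/2}.\tag{10}$$

**Lemma B.1.** *For $x\in U$ and $t\le1$, we have $|\partial_t^jf^\star|\lesssim t^{-(j-\gamma)_+}$ and $|f^\star-\Pi x|\lesssim t^{\gamma_1}$.*

*Proof.* By (4), $\phi|_M$ has a uniformly nondegenerate minimum at $\Pi x$. The Morse lemma with parameters and the compactness of $U$ give charts $\Psi_x$, defined on a fixed ball of $\mathbb R^k$, with
$$\Psi_x(0)=\Pi x,\qquad\phi(\Psi_x(v))=|v|^2/2.$$
Their derivatives of each order are bounded and their Jacobians are bounded below, uniformly in $x$.

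Let $F(v)$ be the density of $\nu$ in this chart, multiplied by a fixed smooth cutoff equal to one near $0$. Let $H=(\Psi_x-\Pi x)F$, and let $G_t$ be the density of $\mathrm N(0,t\mathrm I_k)$. Then
$$A_0:=(2\pi t)^{-k/2}A=\int FG_t+\cdots,\qquad N_0:=(2\pi t)^{-k/2}N=\int HG_t+\cdots.$$
The omitted terms come from a region where $\phi$ is bounded below, so all their derivatives are bounded.

On $\mathbb R^k$, $F$ equals a polynomial with bounded coefficients plus $O(|v|^\beta)$. Since $\Psi_x-\Pi x$ vanishes at $0$, $H$ equals such a polynomial plus $O(|v|^{\beta+1})$. Integrating a polynomial against $G_t$ gives a polynomial in $t$, and $\int|v|^\theta|\partial_t^jG_t|\lesssim t^{\theta/2-j}$. Therefore
$$|A_0^{(j)}|\lesssim t^{-(j-\beta/2)_+},\qquad|N_0^{(j)}|\lesssim t^{-(j-\gamma)_+}.$$

By (10), $A_0\asymp1$ and $|N_0|\lesssim\sqrt t$. By the chain rule, $1/A_0$ obeys the same derivative bounds as $A_0$. Now apply Leibniz's rule to $N_0\cdot(1/A_0)$.

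- The term with no derivative on $N_0$ is $\lesssim t^{1/2-(j-\beta/2)_+}\le t^{-(j-\gamma)_+}$.
- The terms with $i\ge1$ derivatives on $N_0$ satisfy the same bound, because $(i-\gamma)_++(j-i-\beta/2)_+\le(j-\gamma)_+$.

This proves the first claim. The second follows by integrating the case $j=1$, since $f^\star\to\Pi x$ as $t\to0$. ∎

**Lemma B.2.** *Let $\delta=(C_0\ell/n)^{1/k}$, with $C_0$ a large constant. On $\Omega$:*

*(a) For $x\in U$ and $\delta^2\le t\le1$, we have $\hat A\asymp t^{k/2}$ and $|y^{(j)}|\lesssim\delta^{k/2}t^{1/2-k/4-j}$. Also, $\hat A(t)\lesssim\delta^k$ for $t\le4\delta^2$.*

*(b) For any $x$ and $t\ge R^2/\ell^2$, we have $|y|\preceq n^{-1/2}$.*

*Proof.* Let $x\in U$ and $\zeta(u)=(u^{k/2}\ell/n)^{1/2}+\ell/n$. The set $\{\phi\le u\}$ is a ball of $\nu$-mass $\lesssim u^{k/2}$, and $|z-\Pi x|\le2\sqrt u$ on its intersection with $M$. By (5), and the layer-cake formula in each coordinate,
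$$|(\nu_n-\nu)\{\phi\le u\}|\lesssim\zeta(u),\qquad\Big|\int_{\phi\le u}(z-\Pi x)\,\mathrm d(\nu_n-\nu)\Big|\lesssim\sqrt u\,\zeta(u).$$
Then (9) gives
$$t^j|(\hat A-A)^{(j)}|\lesssim\zeta(t),\qquad t^j|(\hat N-N)^{(j)}|\lesssim\sqrt t\,\zeta(t).$$

For $t\ge\delta^2$, we have $\zeta(t)/t^{k/2}\le2C_0^{-1/2}(\delta^2/t)^{k/4}$. So $\hat A\asymp t^{k/2}$ on $[\delta^2,1]$ when $C_0$ is large. The bound on $y^{(j)}$ follows from (10) by differentiating
$$y=\frac{\hat N-N}{\hat A}-\frac{N(\hat A-A)}{A\hat A}.$$
The last claim of (a) holds because $\hat A$ is nondecreasing.

For arbitrary $x$, the same argument with masses bounded by one gives $|\hat A-A|+|\hat N-N|\lesssim\sqrt{\ell/n}$. If $t\ge R^2/\ell^2$, then $A\ge e^{-1}\nu(\mathbb B(\Pi x,t/R))\gtrsim\ell^{-2k}$. This proves (b). ∎

### B.3 The comparison curves

From now on we work on $\Omega$. Put
$$\eta=n^{-1/k_a},\qquad h=\eta^{1/\gamma}.$$
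By (1), $n^{-(\beta+1)/(2\beta+k)}\le\eta\le n^{-1/k}$. In particular, $\eta\sqrt n$ grows polynomially, and $h\ge n^{-2/(2\beta+k)}$. It follows that
$$\eta^2\le\delta^2\le h\le\tfrac14,\qquad\delta^{k/2}h^{1/2-k/4}\lesssim\sqrt\ell\,\eta.\tag{11}$$
For $b\ge0$, the definition of $k_a$ gives
$$\frac1n\max_{\eta^2\le t\le h}t^{\,b+1-k/2}=\eta^2h^b.\tag{12}$$
Indeed, if $b\le(k-2)/2$, the maximum is at $t=\eta^2$, and $k_a=k-2b+b/\gamma$. Otherwise it is at $t=h$, and $1/n=h^{\beta+k/2}$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $x\in U$ and $|v|\le\eta$, let
$$g_v(t)=f^\star(t)+\chi(t/h)\,y(t)+(1-\chi(t/h))\,v.$$

On $[h,1]$, Lemma B.2(a) and (11) bound the $j$-th derivatives of the last two terms by $C\sqrt\ell\,\eta t^{-j}\le C\sqrt\ell\,t^{\gamma-j}$. On $[0,h]$ these terms are constant. On $[1,T]$, $g_v=\bar f$ has bounded derivatives by (8). Hence $g_v\in\mathcal C_L$, by Lemma B.1 and (H1).

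Since $\bar f-g_v=(1-\chi(t/h))(y-v)$, inequality (3) gives, for $x\in U\setminus S$,
$$\int_0^T\omega\,|\hat f-g_v|^2\,\mathrm dt\le\int_0^{2h}\omega\,|y-v|^2\,\mathrm dt.\tag{13}$$
Both theorems start from this inequality.

### B.4 Proofs for Section 3.2

**Proof of Proposition 3.2.** Call $Z_i$ *isolated* if every other training point is at distance at least $\delta_1=n^{-1/k}/\ell$. The expected number of non-isolated points is $\lesssim n\ell^{-k}$. By Markov's inequality, there are at most $n/\ell$ of them with probability $1-o(1)$.

Let $Z_i$ be isolated. The case $x=Z_i$ is immediate, so suppose $0<r=|x-Z_i|\le r_0$. Put $m=d-2a=k-2-2b>0$. We apply (13) with $v=Z_i-\Pi x$, which satisfies $|v|\le2r\le\eta$.

For $t\le\delta^2$, Jensen's inequality gives
$$\omega|y-v|^2\le\frac{t^{b-1-k/2}}n\sum_je^{-|x-Z_j|^2/2t}\,\big|Z_j-Z_i-(f^\star-\Pi x)\big|^2.$$
By Lemma B.1, $|f^\star-\Pi x|^2\lesssim t\,\delta^{4\gamma_1-2}$. Since $\int_0^\infty t^{b-k/2}e^{-r^2/2t}\,\mathrm dt=Cr^{-m}$, the term $j=i$ has integral $\lesssim\delta^{4\gamma_1-2}r^{-m}/n$.

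For $j\ne i$, we have $\delta_1\le|Z_j-Z_i|\le2|x-Z_j|$. So the summand is at most a constant times
$$t\,e^{-|x-Z_j|^2/4t}\le t\,e^{-\delta_1^2/32t}\,e^{-\phi(Z_j)/4t}.$$
As $\hat A(4t)\lesssim\delta^k$, these terms together have integral $\lesssim\delta^k\delta_1^{-m}\preceq\eta^{-m}/n$.

By Lemma B.2(a), the interval $[\delta^2,2h]$ contributes at most a constant times
$$\int_{\delta^2}^{2h}\big(\delta^kt^{b-k/2}+\eta^2t^{b-1}\big)\,\mathrm dt\preceq\delta^{k-m}+\eta^2\max(\delta^{2b},h^b)\preceq\eta^{-m}/n.$$
The last step uses (12) when $b\ge0$, and $\eta=n^{-1/k}\le\delta$ when $b<0$.

On the left side of (13), the point $Z_i$ alone gives $\int_{r^2}^{2r^2}\omega\gtrsim r^{-m-2}/n$. So some $t'\in[r^2,2r^2]$ satisfies
$$|\hat f(t')-g_v(t')|^2\le r^2\big(\ell^C(r/\eta)^m+C\delta^{4\gamma_1-2}\big),$$
where $C$ does not depend on $P$. Choosing $P>C/m$ makes this $o(r^2)$, uniformly in $r\le r_0$.

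Finally, $t'\le h$, so $|g_v(t')-Z_i|=|f^\star(t')-\Pi x|\lesssim r^{2\gamma_1}$. Also $|\hat f(t)-\hat f(t')|\le Lt^{\gamma_1}+L(2r^2)^{\gamma_1}$. The claim follows because $Lr_0^{2\gamma_1-1}\to0$. ∎

We will twice use the sampler in logarithmic time. Starting from a level $s$, put $u=\log(s/t)$. Let $\Xi$ be the Brownian increment accumulated since level $s$, and let $V=Y-\Xi$. By (2),
$$\frac{\mathrm dV}{\mathrm du}=\hat f(Y,t)-Y.\tag{14}$$

**Proof of Theorem 3.3.** Here $k_a=k$, and $a<d/2$ because $k\ge3$. Condition on a dataset for which the preceding proof applies. Let $\mu=nr_0^k=\ell^{-Pk}$, and take the following unions over isolated points:
$$\mathcal A=\bigcup_i\{x:r_0/10\le|x-Z_i|\le r_0/2\},\qquad\mathcal B=\bigcup_i\mathbb B(Z_i,r_0).$$
Both unions are disjoint and lie in the open unit ball, so the final projection does not affect their probabilities.

Outside an event of probability $1/n$, all Brownian increments between levels below $1/n$ have norm at most $r_0/100$. Suppose that this holds, and that $|Y_s-Z_i|\le r_0/2$ for some $s\le1/n$ and some isolated $Z_i$. At these levels, Proposition 3.2 gives $|\hat f-Z_i|\le r_0/100$ on $\mathbb B(Z_i,r_0)$. Until $Y$ leaves this ball, (14) yields
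$$|Y_t-Z_i|\le e^{-u}r_0/2+3r_0/100.$$
So $Y$ never leaves the ball, and $|Y_t-Z_i|<r_0/10$ once $u\ge2$. Consequently, for every $\epsilon\in[n^{-2},n^{-1}]$,
$$\int_\epsilon^{1/n}\hat\nu_t(\mathcal A)\,\frac{\mathrm dt}t\le2\hat\nu_\epsilon(\mathcal B)+\frac\ell n.\tag{15}$$

Let $G$ be the set of $\epsilon$ in the window with $\mathrm W_1(\hat\nu_\epsilon,\nu)\le c\,r_0\mu$, for a small constant $c$. For $\epsilon\in G$, an optimal coupling moves mass at most $10c\mu$ farther than $r_0/10$.

Small balls of $M$ have asymptotically Euclidean volume. So the annuli $r_0/5\le|x-Z_i|\le2r_0/5$ have total $\nu$-mass $\gtrsim\mu$, while the balls $\mathbb B(Z_i,2r_0)$ have total $\nu$-mass $\lesssim\mu$. For $c$ small, every $\epsilon\in G$ therefore satisfies
$$\hat\nu_\epsilon(\mathcal A)\gtrsim\mu,\qquad\hat\nu_\epsilon(\mathcal B)\lesssim\mu.$$
By (15), $\int_{G\cap[\epsilon,1/n]}\mathrm dt/t\lesssim1$ for every $\epsilon\in G$. Hence $\int_G\mathrm dt/t\lesssim1$. Since $r_0\mu=n^{-1/k}\ell^{-P(k+1)}$, the theorem follows. ∎

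### B.5 Proofs for Section 4

Now $b>0$. We first bound the error of $\hat f$ near $M$, then far from $M$, and then analyze the sampler.

**Lemma B.3.** *For $x\in U\setminus S$, let $r$ be the distance from $x$ to $S$, and let $K(x)=1+(\eta/r)^{k-2}$. Then*
$$\int_{n^{-2}}^T|\hat f-f^\star|^2\,\frac{\mathrm dt}{t(1\vee t)^{k/2}}\preceq\eta^2K(x).\tag{16}$$
*Moreover, for all $x\in U$ and $t\le1$,*
$$|\hat f(x,t)-\Pi x|\preceq\eta+\sqrt t.\tag{17}$$

*Proof.* Let $\Delta=\hat f-g_0$. We use (13) with $v=0$ and the rescaled weight $\tilde\omega=e^{\rho^2/4h}\omega$. The factor $e^{\rho^2/4h-\rho^2/2t}$ is at least one for $t\ge2h$, and at most one otherwise. By (7) and Lemma B.2(a),
$$\tilde\omega\gtrsim\frac{h^b}{t(1\vee t)^{k/2}}\quad(t\ge2h),\qquad\tilde\omega|y|^2\lesssim\delta^kt^{b-k/2}\quad(\delta^2\le t\le2h).$$

Let $t\le\delta^2$. By (4) and Lemma B.1, $|Z_i-f^\star|^2\lesssim\phi(Z_i)+t$. Jensen's inequality then gives
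$$\hat A|y|^2\lesssim\frac tn\sum_ie^{-\phi(Z_i)/2t}.$$
Also $e^{\rho^2/4h-\rho^2/2t}\le e^{-\rho^2/8t}$, and $\rho^2+2\phi(Z_i)\ge r^2$. Therefore
$$\tilde\omega|y|^2\lesssim t^{b-k/2}e^{-r^2/8t}\hat A(4t)\lesssim\delta^kt^{b-k/2}e^{-r^2/8t}.$$
Using (12) and $k\ge3$, we obtain
$$\int_{\eta^2}^{2h}\tilde\omega|y|^2\preceq\eta^2h^b,\qquad\int_0^{\eta^2}\tilde\omega|y|^2\lesssim\delta^k\eta^{2b}r^{2-k}\preceq\eta^2h^b(\eta/r)^{k-2}.\tag{18}$$
Inequality (13), followed by (H2), now gives
$$\int_{2h}^T|\Delta|^2\frac{\mathrm dt}{t(1\vee t)^{k/2}}+\sup_{[0,4h]}|\Delta|^2\preceq\eta^2K(x).\tag{19}$$
By Lemma B.2 and (11), $|g_0-f^\star|\preceq\eta$ on $[0,T]$. This proves (16).

For (17), the case $x\in S$ is immediate. Otherwise it suffices to show $|\Delta(0)|\preceq\eta$, because $g_0(0)=\Pi x$ and $|\hat f(t)-\hat f(0)|\le L\sqrt t$. If $r\ge\eta$, this follows from (19).

Suppose $r<\eta$ and $t\le\eta^2$. In $\bar f$, a training point farther than $\ell\eta$ from $x$ has at most $e^{-(\ell^2-1)/2}$ times the weight of the nearest one. So $|\bar f-x|\le2\ell\eta$. Since $|f^\star-x|\lesssim\eta$, we get $|y|\le3\ell\eta$. There are two cases.

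- If $|\Delta(t)|\le3\ell\eta$ for some $t\le\eta^2$, then $|\Delta(0)|\le(3\ell+2L)\eta$.
- Otherwise $|\Delta|\ge|y|$ on $(0,\eta^2]$, and this interval can be removed from both sides of (13). Only the first integral in (18) remains, so (19) holds with $K$ replaced by $1$. ∎

**Lemma B.4.** *For $x\notin U$, let $\tau_x=R^2/\ell^{3/2}$. If $\tau_x<T$, then $\int_{\tau_x}^T|\hat f-f^\star|^2\,\mathrm dt/t\preceq1/n$.*

*Proof.* There is a constant $c_1>0$ such that $c_1R\le|x-z|\le R$ for all $x\notin U$ and $z\in M$. Let $h_x=R^2/\ell^2$ and $g=\chi(t/h_x)\bar f$. By (8), $|g^{(j)}|\lesssim\ell^{4j}$. Since $4(q+1)<2\beta+6$, (H1) gives $g\in\mathcal C_L$. By (3),
$$\int_{\tau_x}^T\omega|\hat f-\bar f|^2\,\mathrm dt\le\int_0^{2h_x}t^{a-2-d/2}e^{-c_1^2R^2/2t}\,\mathrm dt\lesssim R^{2a-2-d}e^{-c_1^2\ell^2/8}.$$
Here $1\le R^2\le n\ell^{3/2}$, and $t\omega(t)\ge n^{-C}e^{-\ell^{3/2}/2}$ on $[\tau_x,T]$. Hence $\int_{\tau_x}^T|\hat f-\bar f|^2\,\mathrm dt/t\le1/n$. Lemma B.2(b) completes the proof. ∎

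Fix a power $\Lambda\ge\ell$ of $\ell$ such that (17) holds with factor $\Lambda$, and put $\xi_s=\Lambda(\eta+\sqrt s)$.

**Lemma B.5.** *Let $s\ge\epsilon$ satisfy $\xi_s\le\rho_0/10$. Start (2) at level $s$ from a point within $\xi_s$ of $M$. Then $|Y_\epsilon-Y_s|\le17\ell\xi_s$ with probability at least $1-1/n$.*

*Proof.* With the stated probability, $|\Xi|\le\xi_s$ throughout. While $Y$ and $V$ remain in $U$, (14), (17) and the Lipschitz bound on $\Pi$ give
$$\Big|\frac{\mathrm dV}{\mathrm du}-(\Pi V-V)\Big|\le4\xi_s,\qquad\frac{\mathrm d}{\mathrm du}\frac{\rho(V)^2}2\le-\rho(V)^2+4\xi_s\rho(V).$$
Thus $\rho(V)\le4\xi_s$ and $\rho(Y)\le5\xi_s$, so neither process leaves $U$. It follows that $|\mathrm dV/\mathrm du|\le8\xi_s$. The logarithmic duration is at most $2\ell$, and adding $\Xi$ gives the claim. ∎

**Proof of Theorem 4.1.**

*Step 1: the score error.* Conditioning on $\mathrm B_t$ shows that $\mathbb P(\operatorname{dist}(X_t,S)\le u\mid S)\lesssim nu^k$. Summing over dyadic values $u\le\eta$ gives
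$$\mathbb E\big[K(X_t)\mathbf 1_U(X_t)\mid S\big]\lesssim1+n\eta^k\le2.$$
For $t\ge1$ we have $p_t\lesssim t^{-d/2}p_1$ on $U$, so this expectation is $\lesssim(1\vee t)^{-d/2}$ for all $t$.

If $X_t\notin U$ and $t<\tau_{X_t}$, then $|\mathrm B_t|\ge c_1\sqrt t\,\ell^{3/4}$. This event has probability smaller than any power of $1/n$. Its contribution to the error is negligible, since $|\hat f-f^\star|\le2+LT$.

For the remaining pairs $(x,t)$, use $p_t\le2^{d/2}p_{2s}$ for $t\in[s,2s]$. Integrating first in $t$, Lemmas B.3 and B.4 give
$$\int_s^{2s\wedge T}t\,\mathscr L_{\rm ESM}(\hat f,t)\,\mathrm dt\preceq\eta^2\qquad(n^{-2}\le s\le T).\tag{20}$$
Summing over $O(\ell)$ dyadic intervals proves the first bound.

*Step 2: the Wasserstein error.* We follow the dyadic argument of [10], with Lemma B.5 controlling the learned trajectories. Let $t_j=2^j\epsilon\wedge T$, and let $J=O(\ell)$ be the first index with $t_J=T$. Let $Y^j$ follow the true reverse process from $p_T$ down to level $t_j$, and follow (2) afterwards. Let $\psi$ be a $1$-Lipschitz function composed with the projection onto the unit ball.

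At one end, $Y^0_\epsilon\sim p_\epsilon$, so $|\mathbb E\psi(Y^0_\epsilon)-\int\psi\,\mathrm d\nu|\le\sqrt{d\epsilon}$. At the other end, $Y^J$ differs from $Y$ only in its initial law, and $\mathrm{TV}(p_T,\mathrm N(0,T\mathrm I_d))\le T^{-1/2}$. Both errors are $\lesssim\eta$.

The drifts of $Y^j$ and $Y^{j+1}$ differ by a bounded function, and only on $[t_j,t_{j+1}]$. By Girsanov's theorem and (20), their path laws satisfy
$$\mathrm{KL}(Y^j\,\|\,Y^{j+1})=\frac12\int_{t_j}^{t_{j+1}}\mathscr L_{\rm ESM}(\hat f,t)\,\mathrm dt\preceq\frac{\eta^2}{t_j}.$$
By Pinsker's inequality, their total variation distance is $\preceq1\wedge(\eta/\sqrt{t_j})$.

Consider the path functional $\Phi=\psi(Y_\epsilon)-\psi(Y_{t_{j+1}})$. Its second term has the same mean under both laws, and $|\Phi|\le2$. We claim that under both laws $|\Phi|\preceq\eta+\sqrt{t_j}$, except with probability $O(1/n)$.

If $\xi_{t_{j+1}}>\rho_0/10$, this follows from $|\Phi|\le2$. Otherwise, with the required probability, $|X_s-X_0|\le\ell\sqrt s$ for $s\in\{t_j,t_{j+1}\}$. The claim then follows from Lemma B.5, applied from level $t_j$ for $Y^j$ and from level $t_{j+1}$ for $Y^{j+1}$. Hence
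$$|\mathbb E\psi(Y^j_\epsilon)-\mathbb E\psi(Y^{j+1}_\epsilon)|\preceq(\eta+\sqrt{t_j})\Big(1\wedge\frac\eta{\sqrt{t_j}}\Big)+\frac1n\lesssim\eta.$$
Summing over $j$ and taking the supremum over $\psi$ gives $\mathrm W_1(\hat\nu_\epsilon,\nu)\preceq\eta$ on $\Omega$, uniformly in $\epsilon$. The bound in expectation follows because $\mathrm W_1(\hat\nu_\epsilon,\nu)\le2$ always. ∎

**Proof of Corollary 4.2.** Let $u=n^{-1/k}/\ell$. An optimal coupling gives
$$\hat\nu_\epsilon\{\operatorname{dist}(\cdot,S)\le u\}\le\nu\{\operatorname{dist}(\cdot,S)\le2u\}+\mathrm W_1(\hat\nu_\epsilon,\nu)/u.$$
The first term is $O(\ell^{-k})$, and the second tends to zero because $k_a<k$. This proves part 1.

For part 2, (3) and (6) give $\iint\omega_x|f_j-\hat f|^2\,\mathrm dt\,\mathrm dx\to0$. Since $\omega_x>0$, the functions $f_j$ converge to $\hat f$ in measure under every finite absolutely continuous measure on $\mathbb R^d\times[n^{-2},T]$. Bounded convergence under $p_t(x)\,\mathrm dx\,\mathrm dt$ gives convergence of the score error.

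The law of $Y_t$ is also absolutely continuous, so
$$\int_{n^{-2}}^Tt^{-2}\,\mathbb E|f_j-\hat f|^2(Y_t,t)\,\mathrm dt\to0.$$
By Girsanov's theorem and Pinsker's inequality, the path laws of the samplers converge in total variation. Their projected marginals therefore converge in $\mathrm W_1$, uniformly in $\epsilon$. ∎
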